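# Tight Bounds on the Switching Threshold for Semi-smooth Newton Methods in Gaussian Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Gao, Lin and Kroer solve matrix games by running a first-order method until the duality gap is small, lifting the iterate with a step size $\gamma$, and finishing with semi-smooth Newton steps on a Douglas–Rachford residual. We determine how small the gap must be to guarantee that the lifted point lies in the affine piece of the residual that contains the solution. For $n\times m$ games with independent standard Gaussian payoffs and $n\le m=O(n)$, this threshold has order $\min\{\gamma n^{-3},\gamma^{-1}n^{-4}\}$ in probability. With moderate damping, the Newton steps converge quadratically from every profile whose gap is below a small multiple of this order. A large multiple admits a profile from which the first step moves away from the solution. The best order is $n^{-7/2}$, and no lifting that sees only the profile and its payoff vectors can improve it. We also show that the Gilpin–Peña–Sandholm condition measure of these games has order $n^{-2}$.

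## 1 Introduction to the Switching Problem

A Nash equilibrium of a two-player zero-sum game with payoff matrix $A\in\mathbb R^{n\times m}$ is a solution of
$$\min_{x\in\Delta^n}\max_{y\in\Delta^m}x^\top Ay.$$
First-order methods reach moderate accuracy on this problem cheaply, while Newton methods are most effective close to a solution. Yang et al. (2025) combine the two. They run Predictive Regret Matching$^+$ (PRM$^+$) until the duality gap falls below a threshold, lift the resulting profile, and apply a regularized semi-smooth Newton (SSN) method to the residual of Douglas–Rachford splitting. Their justification for the switch uses only the duality gap, so it applies to any first-order method. It depends on the condition measure $\delta(A)$ of Gilpin et al. (2012) and on a neighborhood whose size is not quantified. In their experiments on random games, the best threshold falls quickly with the dimension.

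Earlier work does not determine this threshold. Hu et al. (2022) prove local superlinear convergence of SSN methods under strict complementarity and an error bound. Mordukhovich et al. (2010) give a formula for $\delta(A)$, and Anagnostides and Sandholm (2024) prove an inverse-polynomial error bound for games with Gaussian perturbations. For linear programs, Spielman and Teng (2003) give a smoothed analysis of the accuracy at which an interior-point method can be terminated. Xiong (2024, 2025) bounds the time a restarted primal-dual method needs to find the optimal basis, including on random instances. These results give sufficient conditions. We are not aware of matching upper and lower bounds for $\delta(A)$, or for the switching threshold, in a random game. Work on random games has concentrated on the value, the support size and the bulk distribution of the equilibrium weights (Berg and Engel, 1998; Jonasson, 2004; Cosson and Massoulié, 2026; Zhou, 2026).

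We study Gaussian games of bounded aspect ratio, one of the two random benchmarks of Yang et al. All orders below hold in probability, with no logarithmic factors.

**The Order of the Threshold.** We define the threshold as the duality gap below which every profile lifts into the affine piece containing the solution. Its order is $\min\{\gamma n^{-3},\gamma^{-1}n^{-4}\}$, simultaneously for all $\gamma>0$. For damping coefficients of size $O(\min\{\sqrt n,1/\gamma\})$, this order separates quadratic convergence from every profile and an overshooting first step from some profile. For square games we also find the limit law of the threshold when $\gamma\sqrt n$ tends to $0$ or $\infty$.

**A Lower Bound for Every Lifting.** The choice $\gamma=n^{-1/2}$ gives order $n^{-7/2}$. No function of the profile and its two payoff vectors does better. At that gap there is a profile in which many actions, from both inside and outside the equilibrium support, are indistinguishable.

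**The Condition Measure.** We prove that $\delta(A)$ has order $n^{-2}$. The main tool is the exact law of the game given its equilibrium. This law contains a squared determinant, which gives the inverse of the optimal basis finite second moments.

## 2 Preliminaries and Technical Background

### 2.1 Two-Player Zero-Sum Games

Let $\mathcal S=\Delta^n\times\Delta^m$. A profile $p=(x,y)\in\mathcal S$ has duality gap
$$\mathrm{gap}(p)=\max_j(A^\top x)_j-\min_i(Ay)_i.$$
An *action* $e$ is a row or a column. It has probability $p_e$ and a *slack*
$$s_i(p)=(Ay)_i-\min_{i'}(Ay)_{i'},\qquad s_j(p)=\max_{j'}(A^\top x)_{j'}-(A^\top x)_j .$$
Norms are Euclidean or spectral, and $\mathbf e_e$ is a standard basis vector.

For almost every $A$, the equilibrium $p^*=(x^*,y^*)$ is unique and strictly complementary, its supports $I,J$ have a common size $k$, and $A_{IJ}$ is invertible (see Bohnenblust et al., 1950). We assume this throughout. Let $v$ be the value. Call the actions in $I\sqcup J$ *active*, and put
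$$b_e=p_e^*+s_e(p^*)>0.$$
Let $p_{\min}$ and $s_{\min}$ be the least $b_e$ over active and inactive actions, respectively. The condition measure is
$$\delta(A)=\inf_{p\in\mathcal S\setminus\{p^*\}}\frac{\mathrm{gap}(p)}{\|p-p^*\|}.$$

### 2.2 The Lifting and the Semi-smooth Newton Method

Let $F(x,y)=(Ay,-A^\top x)$, and let $\Pi$ be the projection onto $\mathcal S$. The Douglas–Rachford residual is $R=\Pi-(\mathrm{Id}+\gamma F)^{-1}(2\Pi-\mathrm{Id})$. Equivalently,
$$(\mathrm{Id}+\gamma F)R(z)=\gamma F\,\Pi(z)+z-\Pi(z).\tag{2.1}$$
The *lift* of $p$ is $\mathcal L_\gamma(p)=p-\gamma Fp$. The map $R$ is monotone and piecewise affine, and its only zero is $z^*=\mathcal L_\gamma(p^*)$ (Yang et al., 2025, Lemma 1 and the proof of Theorem 1). The SSN iteration is
$$z_{t+1}=z_t-(G_t+\mu_t\mathrm{Id})^{-1}R(z_t),\qquad G_t\in\partial R(z_t),\quad \mu_t=\theta_t\|R(z_t)\|.\tag{2.2}$$

For a row $i$ put $\phi_i(z)=z_i-\frac1k\big(\sum_{i'\in I}z_{i'}-1\big)$. Define $\phi_j$ for columns in the same way, using $J$.

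**Definition 1.** The *solution cell* $\mathcal C$ is the set of $z$ with $\phi_e(z)>0$ for all active $e$ and $\phi_e(z)<0$ for all inactive $e$. The *switching threshold* is
$$\varepsilon^*(\gamma)=\inf\{\mathrm{gap}(p):p\in\mathcal S,\ \mathcal L_\gamma(p)\notin\mathcal C\}.$$

Thus $\mathcal C$ is the interior of the region where $\Pi(z)$ has supports $I,J$. It contains $z^*$, and $R$ is affine on it.

The next lemma bounds the residual of a lift without using $\delta(A)$. Its inequality is the standard bound of the natural residual by the gap.

**Lemma 1.** Every $p\in\mathcal S$ satisfies $\|R(\mathcal L_\gamma p)\|=\|p-\Pi(\mathcal L_\gamma p)\|\le\sqrt{\gamma\,\mathrm{gap}(p)}$.

### 2.3 Gaussian Games

Fix $L\ge1$. A *Gaussian game* has independent $N(0,1)$ payoffs and $n\le m\le Ln$. Games with $m<n$ are covered by passing to $-A^\top$.

We write $a_n\lesssim a_n'$ if $a_n/a_n'$ is bounded in probability as $n\to\infty$, uniformly in $m$. We write $\asymp$ if this holds in both directions. The symbol $o(\cdot)$ also refers to convergence in probability. Constants $C,c>0$ depend only on $L$.

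## 3 Main Results

We first express the threshold through the optimal simplex tableau. We then estimate that tableau in Gaussian games, and finally treat arbitrary liftings. Proofs are in Appendix A.

### 3.1 Linking the Duality Gap to the Optimal Tableau

This subsection is deterministic and assumes $k\ge3$. Its coordinates are those of the optimal basis of a linear program, which Xiong (2024) also uses to describe sublevel sets of the gap.

Put $\tilde A=A-v\mathbf 1\mathbf 1^\top$ and $H=\tilde A_{IJ}$. Then $H$ maps $Y=(y^*)^\perp\subset\mathbb R^J$ bijectively onto $X=(x^*)^\perp\subset\mathbb R^I$. Let $H^+$ be its pseudoinverse. Split the actions into $E_1=I\sqcup J^c$ and $E_2=J\sqcup I^c$, and define
$$\xi_e=\frac{\mathbf e_e}{b_e}-\mathbf 1\ \ (e\text{ active}),\qquad \xi_j=-\frac{\tilde A_{Ij}}{b_j}-\mathbf 1\ \ (j\in J^c),\qquad \xi_i=\frac{\tilde A_{iJ}^\top}{b_i}-\mathbf 1\ \ (i\in I^c).$$
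These vectors lie in $X$ for actions in $E_1$, and in $Y$ for actions in $E_2$.

Let $\iota_e=1/b_e$ for inactive $e$, and $\iota_e=0$ otherwise. For $e\in E_1$ and $f\in E_2$ set
$$T_{fe}=-T_{ef}=\xi_f^\top H^+\xi_e+\iota_f-\iota_e+\iota_e\iota_f\tilde A_{fe},\tag{3.1}$$
where the last term occurs only if both actions are inactive. All other entries of $T$ are zero. Write $|T|$ for its largest absolute entry. Finally define
$$d_e=\big(0,\ w_e-(\mathbf 1^\top w_e)y^*\big),\qquad w_e=H^+\xi_e+\iota_e\mathbf e_e\qquad(e\in E_1),$$
$$d_f=\big(w_f-(\mathbf 1^\top w_f)x^*,\ 0\big),\qquad w_f=-(H^+)^\top\xi_f+\iota_f\mathbf e_f\qquad(f\in E_2),$$
padding vectors with zeros.

**Lemma 2.** For a profile $p$, let $u_e=b_es_e(p)$ for active $e$ and $u_e=b_ep_e$ for inactive $e$.

1. We have $\mathrm{gap}(p)=\sum_eu_e$ and $p=p^*+\sum_eu_ed_e$. The number $b_e(1+(Tu)_e)$ equals $p_e$ for active $e$, and $s_e(p)$ for inactive $e$.
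2. Every $u\ge0$ with $Tu\ge-\mathbf 1$ that vanishes on some active row and some active column arises from a profile.
3. $\delta(A)=1/\max_e\|d_e\|$.

**Lemma 3.** Let $\rho=\min\{p_{\min},\gamma s_{\min}\}$.

1. $1/\varepsilon^*(\gamma)\le|T|+(1+1/k)\gamma/\rho^2$.
2. If $\frac{k}{k-1}\rho^2/\gamma<t\le1/|T|$, some profile of gap $t$ lifts outside the closure of $\mathcal C$.
3. Some profile of gap at most $3p_{\min}^2/\gamma$ lifts outside the closure of $\mathcal C$.

### 3.2 The Threshold in Gaussian Games

**Theorem 1.** In a Gaussian game, $\delta(A)\asymp n^{-2}$. Moreover,
$$p_{\min}\asymp n^{-2},\qquad s_{\min}\asymp n^{-3/2},\qquad |T|\lesssim n^{7/2},\qquad\|H^+\|\lesssim\sqrt n.$$

These estimates determine the threshold and the behavior of (2.2) on either side of it. Put
$$\varepsilon_n(\gamma)=\min\{\gamma n^{-3},\ \gamma^{-1}n^{-4}\}.$$

**Theorem 2.** For every $\eta>0$ there is $K=K(L,\eta)$ such that, for all large $n$, a Gaussian game has the following properties with probability at least $1-\eta$, simultaneously for all $\gamma>0$.

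1. $\varepsilon_n(\gamma)/K\le\varepsilon^*(\gamma)\le K\varepsilon_n(\gamma)$.
2. Let $\mathrm{gap}(p)\le\varepsilon_n(\gamma)/K$, $z_0=\mathcal L_\gamma(p)$ and $0<\theta_t\le L\min\{\sqrt n,1/\gamma\}$. Then all iterates of (2.2) lie in $\mathcal C$, and
$$\|z_t-z^*\|\le n^{-(2^t-1)/2}\|z_0-z^*\|.$$
3. Some profile of gap at most $K\varepsilon_n(\gamma)$ has a lift $z_0$ at which $R$ is differentiable and the undamped Newton equation has no solution. For every $\theta_0>0$,
$$\|z_1-z^*\|\ge\Big(\frac{n}{K\theta_0}-1\Big)\|z_0-z^*\|.$$

**Remark 1.** For the damping allowed in part 2, the step in part 3 multiplies the distance to the solution by at least a constant times $\sqrt n$. Part 2 uses Lemma 1. The residual bound $(1+\gamma\|A\|)\mathrm{gap}(p)/\delta(A)$ of Yang et al. (2025, Theorem 3) is larger by a factor of order $\sqrt n$ at the threshold.

In square games, away from the best step size, the constants can be identified.

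**Theorem 3.** Consider Gaussian games with $m=n$ and deterministic $\gamma=\gamma_n$. Let $\mathsf E$ be exponential with mean one. Then, in distribution,
$$\gamma n^4\varepsilon^*(\gamma)\to\pi^2\mathsf E^2\quad\text{if }\gamma\sqrt n\to\infty,\qquad\quad \frac{n^3\varepsilon^*(\gamma)}{\gamma}\to\frac{\pi^2}{2}\mathsf E^2\quad\text{if }\gamma\sqrt n\to0.$$
In particular, $\mathbb P(n^4\varepsilon^*(1)>t)\to e^{-\sqrt t/\pi}$ for $t\ge0$.

### 3.3 A Lower Bound for Every Lifting

One could try to raise the threshold with a separate step size for each action, a step size chosen from the profile, or a nonlinear test for the support. The next definition covers all of these.

**Definition 2.** A *lifting rule* is a Borel map from pairs $(p,Fp)$ to points of $\mathbb R^{n+m}$. It is *valid at level* $\varepsilon$ for $A$ if it sends every profile of gap at most $\varepsilon$ into $\mathcal C$.

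**Theorem 4.** For every $\eta>0$ there is $K=K(L,\eta)$ such that, for all large $n$, every lifting rule is valid at level $Kn^{-7/2}$ for a Gaussian game with probability at most $\eta$.

By Theorem 2, the rule $\mathcal L_\gamma$ with $\gamma=n^{-1/2}$ is valid at level $n^{-7/2}/K$ with probability at least $1-\eta$. With this step size, the lifting of Yang et al. therefore has the optimal order among all lifting rules.

## 4 Comparison with Numerical Results

For $400\times400$ Gaussian games, Yang et al. report that switching at gap $10^{-5}$ is fastest, whereas $400^{-7/2}\approx8\times10^{-10}$. This suggests that their speedups owe much to damped steps taken before the solution cell is reached. The comparison is only indicative. Our results are asymptotic and concern guarantees for *every* profile of a given gap. They do not say that PRM$^+$ produces the worst profiles, or that a line search cannot recover from an overshoot.

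## References

- I. Anagnostides and T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. *NeurIPS*, 2024.
- J. Berg and A. Engel. Matrix games, mixed strategies, and statistical mechanics. *Physical Review Letters* 81, 1998.
- H. F. Bohnenblust, S. Karlin and L. S. Shapley. Solutions of discrete, two-person games. *Contributions to the Theory of Games I*, 1950.
- R. Cosson and L. Massoulié. The value of random zero-sum games. arXiv:2601.07759, 2026.
- A. Gilpin, J. Peña and T. Sandholm. First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Mathematical Programming* 133, 2012.
- J. Hu, T. Tian, S. Pan and Z. Wen. On the local convergence of the semismooth Newton method for composite optimization. arXiv:2211.01127, 2022.
- J. Jonasson. On the optimal strategy in a random game. *Electronic Communications in Probability* 9, 2004.
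- B. Mordukhovich, J. Peña and V. Roshchina. Applying metric regularity to compute a condition measure of a smoothing algorithm for matrix games. *SIAM Journal on Optimization* 20, 2010.
- M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics* 218, 2008.
- D. Spielman and S.-H. Teng. Smoothed analysis of termination of linear programming algorithms. *Mathematical Programming* 97, 2003.
- Z. Xiong. Accessible theoretical complexity of the restarted primal-dual hybrid gradient method for linear programs with unique optima. Preprint, 2024.
- Z. Xiong. High-probability polynomial-time complexity of restarted PDHG for linear programming. Preprint, 2025.
- D. Yang, Y. Gao, T. Lin and C. Kroer. A direct second-order method for solving two-player zero-sum games. arXiv:2512.12910, 2025.
- H. Zhou. Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719, 2026.

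## A Proofs

### A.1 Proofs for Sections 2 and 3.1

**Proof of Lemma 1.** For any $p\in\mathbb R^{n+m}$ and $z=\mathcal L_\gamma p$, equation (2.1) gives
$$R(z)=(\mathrm{Id}+\gamma F)^{-1}(\mathrm{Id}-\gamma F)\,(p-\Pi(z)).\tag{A.1}$$
The matrix on the right is orthogonal because $F$ is skew-symmetric. This proves the equality. If $p\in\mathcal S$, then $\langle z-\Pi(z),p-\Pi(z)\rangle\le0$. Hence
$$\|p-\Pi(z)\|^2\le\gamma\langle Fp,p-\Pi(z)\rangle\le\gamma\,\mathrm{gap}(p).\qquad\square$$

**Proof of Lemma 2.** We treat $y$. The argument for $x$ is the same, applied to $-A^\top$.

Put $h=v-\min_i(Ay)_i$. The vector of row slacks is $\tilde Ay+h\mathbf 1$. Its inner product with $x^*$ gives $h=\sum_{e\in E_1}u_e$. Adding the corresponding identity for $x$ gives the formula for the gap.

Restricting the row slacks to $I$ gives $Hy_J=\sum_{e\in E_1}u_e\xi_e$. So $y-\sum_{E_1}u_ew_e$ is a multiple of $y^*$, and $\mathbf 1^\top y=1$ yields $y=y^*+\sum_{E_1}u_ed_e$. Here we identify $d_e$ with its nonzero block. The definitions give
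$$(d_e)_j=b_jT_{je}\quad(j\in J),\qquad(\tilde Ad_e)_i+1=b_iT_{ie}\quad(i\notin I),$$
which completes part 1. They also give
$$(Ad_e)_I=\begin{cases}-\mathbf 1+\mathbf e_e/b_e,&e\in I,\\-\mathbf 1,&e\in J^c.\end{cases}\tag{A.2}$$

For part 2, define $y$ and $h$ from $u$ by these formulas. Then $y\in\Delta^m$. The vector $\tilde Ay+h\mathbf 1$ is nonnegative and equals $u_i/b_i$ at $i\in I$. It has a zero entry, so it is the slack vector.

Part 1 gives $\|p-p^*\|\le\mathrm{gap}(p)\max_e\|d_e\|$. By part 2, equality holds for a small step along a longest $d_e$. This proves part 3. $\square$

**Proof of Lemma 3.** Let $a_e=b_e$ for active $e$ and $a_e=\gamma b_e$ otherwise, so that $\rho=\min_ea_e$. Put $c_e=\gamma u_e/a_e$. Up to one additive constant per player, the lift has coordinates $p_e-\gamma s_e(p)$. Lemma 2 therefore gives
$$\pm\phi_e(\mathcal L_\gamma p)=a_e\big(1+(Tu)_e\big)-c_e\pm\frac1k\sum_{e'}c_{e'}.\tag{A.3}$$
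The upper signs apply to active $e$, and the sum is over the actions of the same player. The lift lies in $\mathcal C$ exactly when all these numbers are positive.

After division by $a_e$, each is at least $1-\mathrm{gap}(p)\big(|T|+(1+1/k)\gamma/\rho^2\big)$. This proves part 1.

For part 2, take $u=t\mathbf e_e$ with $a_e=\rho$. It arises from a profile because $t|T|\le1$. Since $T_{ee}=0$, the value of (A.3) at $e$ is at most $\rho-(1-1/k)\gamma t/\rho<0$.

For part 3, take an active $e$ with $b_e=p_{\min}$, say a row, and increase $t$ in $u=t\mathbf e_e$. If $Tu\ge-\mathbf 1$ persists until $t=2p_{\min}^2/\gamma$, then (A.3) is negative at $e$. Otherwise stop when $(Tu)_f=-1$ for some $f\in E_2$.

- If $f$ is an inactive row, (A.3) equals $-c_e/k<0$ at $f$.
- If $f$ is an active column, add a small $u_f>0$. This changes $Tu$ only on $E_1$, where it was zero, so $u$ still arises from a profile. Now (A.3) equals $-(1-1/k)c_f<0$ at $f$. $\square$

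### A.2 The Law of a Gaussian Game Given Its Equilibrium

In this subsection we write $x,y$ for $x^*,y^*$. The first lemma uses the sparse-vector net argument of Rudelson and Vershynin (2008) and a classical sign-flipping bound.

**Lemma 4.** For a suitable $C$, let $\mathcal G$ be the event that $\|x\|,\|y\|,|v|\le C/\sqrt n$ and $k\le0.95m$. With probability at least $1-Ce^{-cn}$, both $\mathcal G$ and $\|A\|\le C\sqrt n$ hold. On $\mathcal G$ we have $k\ge\|x\|^{-2}\ge cn$.

*Proof.* The bound $\|A\|\le C_0\sqrt n$ is standard. Together with $Ay\ge v\mathbf 1$ and $A^\top x\le v\mathbf 1$, it gives $|v|\le C_0\max\{\|x\|,\|y\|\}$. Suppose $\|y\|\ge\|x\|$; the other case is symmetric. Then $w=y/\|y\|$ satisfies $Aw\ge-C_0\mathbf 1$.

For a fixed unit vector $w'$, with probability at least $1-e^{-c_1n}$, at least $c_1n$ entries of $Aw'$ are below $-C_0-1$. In that case $\|w-w'\|\ge c_2:=\sqrt{c_1}/C_0$. For a small constant $c_3$, the $\lceil c_3n\rceil$-sparse unit vectors have a $c_2/2$-net of size at most $e^{c_1n/2}$. A union bound shows that $w$ is at distance at least $c_2/4$ from every $\lceil c_3n\rceil$-sparse vector. Keeping only the $\lceil c_3n\rceil$ largest entries of $w$ changes it by at most $\|w\|_1/\sqrt{c_3n}$. Since $\|w\|_1=1/\|y\|$, we obtain $\|y\|\le C/\sqrt n$.

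If the supports are $I,J$, all entries of $A_{IJ}^{-1}\mathbf 1$ have the same sign. For fixed $I,J$ this has probability $2^{1-k}$, by flipping the signs of columns. At most $2^{0.58m}$ pairs $I,J$ have $k>0.95m$, so a union bound finishes the proof. $\square$

Let $\mathcal F$ be the $\sigma$-field generated by the supports, $p^*$, $v$ and the equilibrium slacks. Let $\mathcal F'$ be generated by $\mathcal F$ and the entries outside $A_{IJ}$. All $\xi_e$ are $\mathcal F'$-measurable. Let $Q_X,Q_Y$ be the orthogonal projections onto $X,Y$, and put
$$\alpha=\|x\|^{-2},\qquad\alpha'=\|y\|^{-2},\qquad\lambda^2=v^2(k-\alpha)(k-\alpha').$$
Write $\Phi$ for the standard normal distribution function.

**Lemma 5.** Fix $I,J$ of size $k\ge3$. On the event that these are the supports, $(x,y,v)$ has density
$$\psi=\frac{(k-1)!}{(2\pi)^{k-1/2}}(\alpha\alpha')^{\frac{k+1}2}e^{-\frac{v^2k^2-\lambda^2}2}\Big(1+\frac{\lambda^2}{k-1}\Big)\Phi(-v\sqrt{\alpha'})^{n-k}\,\Phi(v\sqrt\alpha)^{m-k},$$
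where each simplex carries Lebesgue measure in its first $k-1$ coordinates. Given $\mathcal F$, the following are independent:

- the vectors $Q_XA_{Ij}$ for $j\notin J$ and $Q_YA_{iJ}^\top$ for $i\notin I$, which are standard Gaussian in $X$ and $Y$;
- the block $A_{I^cJ^c}$, which is standard Gaussian;
- the map $H:Y\to X$, whose density is proportional to $\det(H)^2\exp\big(-\frac12\|H+vQ_X\mathbf 1\mathbf 1^\top Q_Y\|_F^2\big)$.

*Proof.* Parametrize $B=A_{IJ}$ as $v\mathbf 1\mathbf 1^\top+H$, with $Hy=0$, $H^\top x=0$ and $\mathbf 1^\top x=\mathbf 1^\top y=1$. This is a bijection off null sets.

Use orthonormal bases beginning with $x/\|x\|$ and $y/\|y\|$. Differentiating the two kernel equations shows that the differential of $B$ is block triangular. Its corner entry is $dv/(\|x\|\|y\|)$. Modulo $dv$, the rest of the first column is $-H\,dy/\|y\|$, and the rest of the first row is $-H^\top dx/\|x\|$. The remaining block is $dH$ modulo $dv,dx,dy$. Projection onto $Y$ multiplies the coordinate measure $dy$ by $1/\|y\|$, and likewise for $x$. Hence
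$$dB=\det(H)^2(\|x\|\|y\|)^{-(k+1)}\,dx\,dy\,dv\,dH.$$

The rank-one matrix $vQ_X\mathbf 1\mathbf 1^\top Q_Y$ has norm $\lambda$, and
$$\|B\|_F^2=\|H+vQ_X\mathbf 1\mathbf 1^\top Q_Y\|_F^2+v^2k^2-\lambda^2.$$
A $d\times d$ standard Gaussian matrix shifted by a rank-one matrix of norm $\lambda$ satisfies
$$\mathbb E\det{}^2=(d-1)!\,(d+\lambda^2).\tag{A.4}$$
To see this, rotate the shift into one entry and expand. Taking $d=k-1$ integrates out $H$.

Given $B$ with $x,y>0$, the supports are $I,J$ exactly when $A_{iJ}y>v$ for $i\notin I$ and $x^\top A_{Ij}<v$ for $j\notin J$. These conditions produce the factors $\Phi$. They involve only the components of those rows and columns along $y$ and $x$, and they do not involve $H$. This gives the conditional law. $\square$

Note that $1\le\alpha,\alpha'\le k$. When $|v|\le C/\sqrt n$ and $k\ge cn$, differentiating each factor of $\psi$ gives
$$\frac{\partial\log\psi}{\partial\log\alpha}=\frac{k+1}2+O\big(k\,|v|\sqrt n\big)=O(k),\tag{A.5}$$
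uniformly in $\alpha,\alpha'$. The same holds for $\alpha'$.

Put $\beta_e=n^2b_e$ for active $e$ and $\beta_e=n^{3/2}b_e$ for inactive $e$.

**Lemma 6.**

1. For all $t>0$, $\mathbb E[1_{\mathcal G}\#\{e:\beta_e\le t\}]\le Ct$ and $\mathbb E[1_{\mathcal G}\sum_{\beta_e>t}\beta_e^{-2}]\le C/t$. Consequently $\sum_e\beta_e^{-2}\lesssim1$.
2. For fixed $\ell$, the $\ell$-th smallest $\beta_e$ is $\lesssim1$ within each of three groups: active rows, active columns and inactive columns.

*Proof.* Condition on $I,J,v,y$, with $|v|\le C/\sqrt n$ and $k\ge cn$. Fix $i\in I$ and the ratios of the other coordinates of $x$. The density of $x_i$ is then proportional to $(1-x_i)^{k-2}\psi$. As $x_i$ ranges over $[0,1/k]$, $\log\alpha$ changes by $O(1/k)$. By (A.5), the density varies there by a bounded factor. Hence $\mathbb P(x_i\le r)\le Ckr$ for all $r>0$.

Next, pair the coordinates of $x$ and condition on the pair sums. At least $k/4-1$ pairs have sum at most $4/k$. Redistributing mass within such a pair changes $\log\alpha$ by at most $16/k$. So, given all other coordinates, the first coordinate of the pair is at most $t/n^2$ with probability at least $c\min\{1,t/n\}$. The number of such coordinates dominates a binomial variable, whose mean is at least $ct$ for fixed $t$ and large $n$. Both arguments also apply to $y$.

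Given $I,J,x,y,v$, the inactive slacks are independent Gaussians conditioned to be positive. On $\mathcal G$ their densities are at most $C\sqrt n$, and at least $c\sqrt n$ on $[0,n^{-1/2}]$. There are at least $m/20$ inactive columns.

These facts prove part 2 and the counting bound in part 1. The second bound follows from $\sum_{\beta_e>t}\beta_e^{-2}\le\int_t^\infty2r^{-3}\#\{e:\beta_e\le r\}\,dr$. $\square$

Let $U=X\cap\mathbf 1^\perp$ and $V=Y\cap\mathbf 1^\perp$. Almost surely both have dimension $k-2$.

**Lemma 7.** Given $\mathcal F'$, the following hold, as do their analogues for $H^\top$.

1. For $\xi\in X$ and $\zeta\in Y$, $\mathbb E(\zeta^\top H^+\xi)^2\le\|\xi\|^2\|\zeta\|^2/(k-2)$.
2. The law of $H$ is invariant under orthogonal maps of $U$ and of $V$.
3. If $M_0:\mathbb R^N\to U$ is an isometry, the inverse of $(H^+M_0)^\top H^+M_0$ is an $N\times N$ Wishart matrix with $N+2$ degrees of freedom.

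*Proof.* For unit $\xi,\zeta$, the number $\zeta^\top H^+\xi$ is, up to sign, a cofactor divided by $\det H$. Its squared denominator cancels the factor $\det(H)^2$ in Lemma 5. The corresponding minor has a shift of rank at most one and norm at most $\lambda$. With $d=k-1$, equation (A.4) bounds the expectation by
$$\frac{(d-2)!\,(d-1+\lambda^2)}{(d-1)!\,(d+\lambda^2)}\le\frac1{d-1}.$$

Part 2 holds because these maps fix the shift.

For part 3, extend the columns of $M_0$ to an orthonormal basis of $X$. Before weighting by $\det(H)^2$, the first $N$ rows of $H$ are centered Gaussians. Their components orthogonal to the other rows form an $N\times N$ standard Gaussian matrix $Z$. By the Schur complement formula, the inverse Gram matrix is $ZZ^\top$. The weight $\det(H)^2$ is $\det(ZZ^\top)$ times a function of the other rows, so it raises the degrees of freedom from $N$ to $N+2$. $\square$

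**Lemma 8.**

1. $\mathbb E[1_{\mathcal G}\sum_{\beta_e>t}\|\xi_e\|^2]\le C(n^4/t+n^2)$, and $\sum_e\|\xi_e\|^2\lesssim n^4$.
2. Fix $t$ and consider the actions with $\beta_e\le t$. With probability tending to one they all satisfy $\|\xi_e\|\ge cn^2/\beta_e$. Within $E_1$ and within $E_2$, their unit vectors $\xi_e/\|\xi_e\|$ have pairwise inner products $o(1)$.
3. $\max_{e\in E_1}\mathrm{dist}(\xi_e,U)=o(n^2)$ and $\max_{f\in E_2}\mathrm{dist}(\xi_f,V)=o(n^2)$.

*Proof.* For active $e$ we have $b_e\xi_e=\mathbf e_e-b_e\mathbf 1$. For an inactive column,
$$b_j\xi_j=-Q_XA_{Ij}+(v-b_j)Q_X\mathbf 1.$$
On $\mathcal G$ this is a standard Gaussian vector in $X$ plus an $\mathcal F$-measurable vector of norm at most $C+b_j\sqrt k$. Inactive rows are analogous.

Thus $\mathbb E[\|\xi_e\|^2\mid\mathcal F]\le C(n^4\beta_e^{-2}+n)$ on $\mathcal G$, and Lemma 6 gives part 1. The number of actions with $\beta_e\le t$ is $\lesssim1$. Up to errors $o(1)$, their normalized vectors are distinct basis vectors and independent normalized Gaussians. This gives part 2.

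For part 3, the orthogonal complement of $U$ in $X$ is spanned by $Q_X\mathbf 1=\mathbf 1-\alpha x$. Its $i$-th entry is at least $1/2$ whenever $x_i\le1/(2k)$. So $\|Q_X\mathbf 1\|\to\infty$ in probability, by Lemma 6(2). For active $e\in E_1$,
$$\mathrm{dist}(\xi_e,U)\le\frac{1/p_{\min}+k}{\|Q_X\mathbf 1\|}+\sqrt k=o(n^2).$$
For inactive $e$, the squared distance has conditional mean at most $C(b_e^{-2}+n)$ on $\mathcal G$. These means sum to $\lesssim n^3$. The proof for $V$ is the same. $\square$

### A.3 Proofs for Section 3.2

**Proof of Theorem 1.** Lemma 6 gives the orders of $p_{\min}$ and $s_{\min}$. Lemmas 7(1) and 8(1), with Markov's inequality, give
$$\|H^+\|_F^2\lesssim n,\qquad\sum_{e\in E_1}\|H^+\xi_e\|^2\lesssim n^4,\qquad\sum_{e\in E_1,\,f\in E_2}(\xi_f^\top H^+\xi_e)^2\lesssim n^7.$$
Since $\sum_e\iota_e^2\lesssim n^3$, Lemma 5 shows that the other terms of (3.1) are uniformly $\lesssim n^3$. Hence $|T|\lesssim n^{7/2}$.

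For $e\in E_1$, the relation $H^+\xi_e\perp y^*$ gives
$$\|H^+\xi_e\|\le\|d_e\|\le(1+\sqrt k\|y^*\|)\|H^+\xi_e\|+2\iota_e.$$
With the analogous bounds on $E_2$, we obtain $\max_e\|d_e\|\lesssim n^2$.

For the reverse bound, let $e$ be the active row of least probability. By Lemma 8, $\|\xi_e\|\gtrsim n^2$, and $\xi_e/\|\xi_e\|$ is within $o(1)$ of an $\mathcal F'$-measurable unit vector $\xi\in U$. Lemma 7(3) shows that $\|H^+\xi\|^{-2}$ has law $\chi^2_3$. By Lemma 7(1), $H^+$ maps the approximation error to a vector of norm $o(1)$. Thus $\|d_e\|\gtrsim n^2$, and Lemma 2(3) finishes the proof. $\square$

**Proof of Theorem 2.** Work on an event of probability at least $1-\eta$ on which Theorem 1 and Lemma 4 hold with fixed constants. In this proof, $\lesssim$ refers to such constants, which do not depend on $\gamma$. Put
$$\omega=\max\{1,\gamma\sqrt n\},\qquad\rho_n=\gamma n^{-3/2}/\omega.$$
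Then $\rho\asymp\rho_n\le n^{-2}$, $\varepsilon_n(\gamma)=\rho_n^2/\gamma\le n^{-7/2}$ and $1+\gamma\|A\|\lesssim\omega$. If $\mathrm{gap}(p)\le r\,\varepsilon_n(\gamma)$, Lemma 1 and the definition of $\delta(A)$ show that its lift satisfies
$$\|R(z_0)\|\le\sqrt r\,\rho_n,\qquad\|z_0-z^*\|\lesssim\omega n^2r\,\varepsilon_n(\gamma)=r\sqrt n\,\rho_n.\tag{A.6}$$

*Part 1.* Lemma 3(1) gives the lower bound. If $2\rho^2/\gamma\le1/|T|$, Lemma 3(2) gives the upper bound. Otherwise $\gamma s_{\min}^2\gtrsim n^{-7/2}$, so $\gamma\gtrsim n^{-1/2}$ and Lemma 3(3) gives the upper bound. In both cases some profile $\bar p$ of gap $\lesssim\varepsilon_n(\gamma)$ lifts outside the closure of $\mathcal C$.

*Part 2.* Let $G$ and $P$ be the Jacobians of $R$ and $\Pi$ on $\mathcal C$. The matrix $P$ is the orthogonal projection onto vectors that are supported on active actions and sum to zero in each block. Differentiating (A.1) at $p^*$ gives
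$$\|G(\mathrm{Id}-\gamma F)d\|^2=\|(\mathrm{Id}-P)d\|^2+\gamma^2\|PFd\|^2.\tag{A.7}$$

Let $a\in\mathbb R^J$ sum to zero, and let $w$ be the projection of $A_{IJ}a=Ha$ onto $\mathbf 1^\perp$. Then $Ha=w-(x^{*\top}w)\mathbf 1$. Also $a=w'-(\mathbf 1^\top w')y^*$ with $w'=H^+Ha$. Hence $\|a\|\lesssim\sqrt n\|w\|$. Together with the transposed estimate, this gives $\|Pd\|\lesssim\sqrt n\|PFPd\|$.

If (A.7) equals one, then $\|(\mathrm{Id}-P)d\|\le1$ and $\|PFPd\|\le1/\gamma+\|A\|\lesssim\omega/\gamma$. Therefore
$$\|G^{-1}\|\lesssim\omega^2\sqrt n/\gamma=\omega/(n\rho_n).$$

For $z_t\in\mathcal C$ we have
$$z_{t+1}-z^*=\mu_t(G+\mu_t\mathrm{Id})^{-1}(z_t-z^*).$$
Monotonicity gives $\|(G+\mu_t\mathrm{Id})^{-1}\|\le\|G^{-1}\|$. So the step multiplies both $\|z_t-z^*\|$ and $\|G(z_t-z^*)\|$ by at most $\mu_t\|G^{-1}\|$.

We have $\theta_t\le L\sqrt n/\omega$. By (A.6) with $r=1/K$,
$$q:=\frac{L\sqrt n}{\omega}\|G^{-1}\|\,\|R(z_0)\|\lesssim(Kn)^{-1/2}.$$
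For large $K$ it follows that $z_0\in\mathcal C$, that $q\le n^{-1/2}$, and that $q\|z_0-z^*\|<\rho/2$. The ball of radius $\rho/2$ about $z^*$ lies in $\mathcal C$, because $|\phi_e(z^*)|\ge\rho$ and $\|\nabla\phi_e\|<2$. By induction, all later iterates lie in this ball and step $t$ contracts by a factor at most $q^{2^t}$. Multiplying these factors proves part 2.

*Part 3.* Almost surely, for all $\gamma$, the affine functions $p\mapsto\phi_e(\mathcal L_\gamma p)/\phi_e(z^*)$ are pairwise distinct on $\mathcal S$. Indeed, for rows their $x$-gradients are multiples of the pairwise nonparallel vectors $\mathbf e_i-\mathbf 1_I/k$. Columns are separated in the same way by their $y$-gradients. The $x$-gradient for a column is a multiple of the centered vector $A(\mathbf e_j-\mathbf 1_J/k)$. For each of the finitely many choices of $I,J,i,j$, this is almost surely not parallel to $\mathbf e_i-\mathbf 1_I/k$.

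Perturb $\bar p$ slightly so that these functions take distinct values there. Along the segment from $p^*$ to $\bar p$, exactly one of them, say that of $e$, vanishes first. Choose $p$ just beyond this point. By convexity, $\mathrm{gap}(p)\lesssim\varepsilon_n(\gamma)$. Near $z_0=\mathcal L_\gamma p$, the support of $\Pi$ differs from $I\sqcup J$ exactly at $e$. Let $G'$ and $P'$ be the Jacobians of $R$ and $\Pi$ there.

By (A.2) and its counterpart on $E_2$, the vector $Fd_e$ equals $-1$ on the new support in one block and vanishes in the other block. Consequently
$$P'd_e=d_e,\qquad P'Fd_e=0,\qquad\langle Fd_e,\Pi(z_0)\rangle=-1.$$
Put $\kappa=(\mathrm{Id}-\gamma F)d_e$. The vector $z_0-\Pi(z_0)$ is constant on the support in each block, so (2.1) gives
$$\kappa^\top G'=d_e^\top(\gamma FP'+\mathrm{Id}-P')=0,\qquad\kappa^\top R(z_0)=\gamma.$$
Thus the undamped Newton equation has no solution, and the damped step satisfies $\mu_0\kappa^\top(z_1-z_0)=-\gamma$. Since $\|\kappa\|\lesssim\omega n^2$, the bounds (A.6) yield
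$$\|z_1-z_0\|\gtrsim\frac{\gamma}{\theta_0\rho_n\omega n^2}=\frac1{\theta_0\sqrt n},\qquad\|z_0-z^*\|\lesssim n^{-3/2}.$$
The triangle inequality finishes the proof. $\square$

**Proof of Theorem 3.** In both regimes $|T|\rho^2/\gamma=o(1)$. Lemma 3(1) and (2) then give $\varepsilon^*(\gamma)=(1+o(1))\rho^2/\gamma$. With probability tending to one, $\rho=p_{\min}$ in the first regime and $\rho=\gamma s_{\min}$ in the second. It remains to find the laws of these minima.

We need $v=o(n^{-3/4})$ and $k/n\to1/2$. Both are known (Cosson and Massoulié, 2026; Zhou, 2026), and they follow quickly here. By symmetry $\mathbb Ev=0$. The gradient of $v$ in $A$ is $x^*y^{*\top}$, so the Gaussian Poincaré inequality and Lemma 4 give $\mathrm{Var}\,v=O(n^{-2})$.

Radial projection onto the sphere gives $\int_{\Delta^k}\alpha^{k/2}dx=2^{1-k}\pi^{k/2}/\Gamma(k/2)$. By Lemma 5 and Stirling's formula, any given supports with $k\ge3$ occur together with $|v|\le n^{-3/4}$ with probability at most $4^{-n}e^{o(n)}$. There are $\binom nk^2$ pairs of supports of size $k$, so $k/n\to1/2$.

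Condition on such $I,J,v$. The density of $(x,y)$ is proportional to $(\alpha\alpha')^{k/2}e^{o(k)}$, uniformly. Without the last factor, $x$ has the law of $|g|/\|g\|_1$ for a standard Gaussian $g\in\mathbb R^k$. Under that law, $\alpha/k$ concentrates exponentially at $2/\pi$. Hence $\alpha/k$ and $\alpha'/k$ converge to $2/\pi$ under the true law as well.

Fix $\tau>0$. The map $x\mapsto\tau k^{-2}\mathbf 1+(1-\tau/k)x$ sends the simplex onto its part where $\min_ix_i\ge\tau/k^2$. Its Jacobian is $(1-\tau/k)^{k-1}$, and it increases $\log\alpha$ by $(2\tau/k)(1-\alpha/k)+O(k^{-2})$. Apply it to both players. By (A.5),
$$\mathbb P(p_{\min}\ge\tau/k^2)=e^{-2\tau}\,\mathbb E\exp\big(\tau(2-\alpha/k-\alpha'/k)\big)+o(1)\to e^{-4\tau/\pi}.$$
Thus $n^2p_{\min}\to\pi\mathsf E$ in distribution.

There are $(1+o(1))n$ inactive slacks. Given $x,y,v$ they are independent, with density $(1+o(1))\sqrt{2n}/\pi$ on intervals $[0,O(n^{-3/2})]$. Hence $n^{3/2}s_{\min}\to\pi\mathsf E/\sqrt2$ in distribution. $\square$

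### A.4 Proofs for Section 3.3

The next lemma sets several small probabilities or slacks exactly to zero while keeping the profile feasible.

**Lemma 9.** Fix $\ell$. Let $W\subset E_2$ be an $\mathcal F$-measurable set of $\ell$ actions with $\max_{f\in W}\beta_f\lesssim1$. For every $\eta>0$ there are $K,N$ such that, for large $n$ and with probability at least $1-\eta$, some $u\ge0$ satisfies
$$\sum_eu_e\le Kn^{-7/2},\qquad Tu\ge-\mathbf 1,\qquad(Tu)_f=-1\quad(f\in W).$$
This $u$ is supported on the active actions of $E_1$ ranked $\ell+1,\dots,\ell+N$ in increasing order of probability. The same holds with $E_1$ and $E_2$ exchanged.

*Proof.* We discard a fixed number of events of probability at most $\eta$, which suffices after rescaling $\eta$. We choose first a large $t$, then a large $N$, and then let $n\to\infty$.

Let $W'=\{f\in E_2:\beta_f\le t\}$. For large $t$ we may assume $W\subset W'$ and, by Lemma 6, $|W'|\le Ct/\eta$. Define a target $\tau\in\mathbb R^{W'}$ by $\tau_f=-n^2/\|\xi_f\|$ on $W$ and $\tau_f=0$ elsewhere. By Lemma 8(2)'s estimate, applied to $W$, we may assume $\|\tau\|\le C_1$, where $C_1$ does not depend on $t$ or $N$.

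*Step 1: a finite system.* Let $D$ be the $N$ active rows named in the statement. Let $M$ and $M'$ have columns $\xi_e/\|\xi_e\|$, for $e\in D$ and $e\in W'$ respectively. By Lemmas 6 and 8, they are within $o(1)$ of $\mathcal F'$-measurable isometries $M_0$ into $U$ and $M_0'$ into $V$.

Let $Q_V$ be the projection onto $V$, and take the polar decomposition
$$Q_VH^+M_0=OS,$$
where $S$ is $N\times N$. Given $\mathcal F'$, Lemma 7(2) shows that $O:\mathbb R^N\to V$ is a uniformly random isometry independent of $S$. It also shows that the law of $S$ is invariant under conjugation by diagonal sign matrices. Since $V$ has codimension one in $Y$, Lemma 7(1) gives $\|H^+M_0-OS\|\lesssim n^{-1/2}$. Lemma 7(3) then gives $\|S\|,\|S^{-1}\|\lesssim1$.

For $a\in\mathbb R^D_{\ge0}$, set $u_e=\sqrt k\,n^{-2}a_e/\|\xi_e\|$ on $D$ and $u_e=0$ elsewhere. Then $\sum_eu_e\lesssim n^{-7/2}\|a\|$. Uniformly in $f\in E_2$ and $a$,
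$$(Tu)_f=\sqrt k\,n^{-2}\,\xi_f^\top OSa+o(1)\|a\|.\tag{A.8}$$
Indeed, by (3.1) there are three errors.

- The term $\iota_f\sum_eu_e$ is $\lesssim n^{-2}\|a\|$.
- Lemmas 7(1) and 8(1) give $\sum_f\|\xi_f^\top H^+(M-M_0)\|^2=o(n^3)$.
- Lemma 8(3) gives $\max_f\|\xi_f^\top(H^+M_0-OS)\|=o(n^{3/2})$.

Define the linear map $\Psi a=\big(n^2(Tu)_f/\|\xi_f\|\big)_{f\in W'}$, and put $Z=\sqrt k\,M_0'^\top O$. Uniformity of $O$ gives $\sqrt k\|(M'-M_0')^\top O\|=o(1)$, so $\|\Psi-ZS\|=o(1)$. Given $\mathcal F'$, the matrix $Z$ is independent of $S$ and converges in law to a standard Gaussian matrix.

*Step 2: a nonnegative solution.* For a standard Gaussian $g\in\mathbb R^N$ independent of $S$, let
$$h(g)=\max\{\langle g,Sa\rangle:a\ge0,\ \|Sa\|\le1\}.$$
This is the norm of the projection of $g$ onto the cone generated by the columns of $S$, and it is $1$-Lipschitz in $g$. By the invariance of $S$, we may multiply the generators by independent uniform signs without changing the law of $h(g)$.

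A set of generators supports the projection exactly when its least-squares coefficients are positive and the residual has negative inner product with every other generator. Flipping one generator flips exactly one of these conditions. So, for almost every $g$, each set supports the projection for exactly one sign pattern. It follows that $h(g)^2$ is chi-squared with a $\mathrm{Binomial}(N,1/2)$ number of degrees of freedom. In particular, $h(g)>\sqrt N/2$ with probability tending to one as $N\to\infty$.

Apply this to $Z^\top\zeta$ for $\zeta$ in a $1/16$-net of the unit sphere of $\mathbb R^{W'}$. The size of the net is bounded independently of $N$. For large $N$, and then large $n$, we may also assume $\|Z\|\le2\sqrt N$. Thus $h(Z^\top\zeta)\ge3\sqrt N/8$ for every unit $\zeta$.

Since $\|\Psi-ZS\|\,\|S^{-1}\|=o(1)$, the compact convex set $\{\Psi a:a\ge0,\ \|Sa\|\le1\}$ has support function at least $\sqrt N/4$ in every unit direction. It therefore contains the ball of that radius. Hence some $a\ge0$ satisfies
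$$\Psi a=\tau,\qquad\|Sa\|\le4C_1/\sqrt N.$$
For this $a$, the vector $Tu$ equals $-1$ on $W$ and $0$ on $W'\setminus W$. Also $\|a\|\lesssim1$, so $\sum_eu_e\lesssim n^{-7/2}$.

*Step 3: the remaining constraints.* Uniformity of $O$ and Lemma 8(1) give
$$\mathbb E\Big[1_{\mathcal G}\,kn^{-4}\sum_{f\in E_2\setminus W'}\|O^\top\xi_f\|^2\Big]\le CN(1/t+n^{-2}).$$
By Markov's inequality and (A.8), outside an event of probability $\eta$,
$$\max_{f\in E_2\setminus W'}|(Tu)_f|\le\sqrt{\frac{CN}{\eta t}}\cdot\frac{4C_1}{\sqrt N}+o(1).$$
The factor $N$ cancels, so this is below one if $t$ was chosen large enough. Finally, $Tu$ vanishes on $E_1$.

The exchanged statement has the same proof, with $-H^\top$ in place of $H$. $\square$

**Proof of Theorem 4.** Choose $\ell$ with $\binom{2\ell}{\ell}\ge2/\eta$. Let $J_0\subset E_2$ be the $\ell$ active columns of least probability, and let $J_1\subset E_1$ be the $\ell$ inactive columns of least slack.

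By Lemma 6(2), we may apply Lemma 9 to $J_0$, and its exchanged form to $J_1$. The two resulting vectors affect disjoint blocks of $Tu$, and both vanish on $J_0\cup J_1$. By Lemma 2, their sum defines a profile $p=(x,y)$. Thus, for a suitable $K$, with probability at least $1-\eta/2$ there is a profile with
$$\mathrm{gap}(p)\le Kn^{-7/2},\qquad y_j=0\ \text{ and }\ s_j(p)=0\quad\text{for all }j\in J_0\cup J_1.\tag{A.9}$$

Fix a set $\Gamma$ of $2\ell$ columns. Consider the event that $J_0\cup J_1=\Gamma$ and a profile satisfying (A.9) exists. Permuting the columns of $A$ within $\Gamma$ preserves this event and the Gaussian measure. It also leaves $Ay$ and $A^\top x$ unchanged, because $y$ vanishes on $\Gamma$ and $A^\top x$ is constant there.

In all the permuted games, therefore, the same profile $p$ has the same gap and the same vector $Fp$. A lifting rule sends it to one point $z$. Across the permutations, $J\cap\Gamma$ ranges uniformly over the $\ell$-element subsets of $\Gamma$. The point $z$ lies in the solution cell for at most one of these subsets, since membership determines $J$ as a support of $\Pi(z)$.

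Averaging over the permutations and summing over $\Gamma$, the rule is valid at level $Kn^{-7/2}$ with probability at most
$$\frac\eta2+\binom{2\ell}{\ell}^{-1}\le\eta.\qquad\square$$
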